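\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbf E}
\newcommand{\K}{\mathcal K}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{Prescribed Time Profiles of Value Functions and the Limits of the Stochastic Verification Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the value function $V$ of a finite-dimensional stochastic control problem with compact control set need not be absolutely continuous in time. For each $\gamma\in(1/2,1)$ there is a driftless system, of large dimension and with a diffusion coefficient H\"older continuous in time, for which every nondecreasing $\gamma$-H\"older function is $V(\cdot,0)$ for suitable Lipschitz costs. This is false for $\gamma=1/2$. A Cantor function then yields a non-optimal control that meets every hypothesis of L.~Zhang's verification theorem except the regularity assumed of $V$. Its trajectory is constant, and $V$ is constant near that trajectory at almost every time. The example can be made semiconcave in space of any order $1+\alpha<2$.
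\end{abstract}

\section{Introduction}

Backward stochastic differential equations [11] allow control problems with recursive costs, whose value functions are viscosity solutions of H-J-B equations [12]. Zhou, Yong and Li [18] proposed to test optimality with super-differentials along the candidate trajectory, at almost every time. Federico, Goldys and Gozzi [5, Remark 3.5] observed that a real-variable lemma in the proof, as given in [15], is refuted by the Cantor function. Gozzi, \'Swi\k{e}ch and Zhou [6] repaired the theorem by assuming more regularity of the solution, and L.~Zhang [17] carried their assumptions over to forward-backward systems. Later versions also assume extra regularity [3, 10, 13]. A counterexample to the lemma leaves a question open: can a value function really be a Cantor function of time along a trajectory?

We show that it can, even along a trajectory that does not move.

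Let $W$ be a Brownian motion, $U$ a compact subset of a Euclidean space, and $T=1$. An admissible control from time $s$ is a $U$-valued process, predictable for the augmented filtration of the increments of $W$ after $s$. Consider
\begin{equation}
\begin{cases}
dX_t=b(t,X_t,u_t)\,dt+\sigma(t,X_t,u_t)\,dW_t,& X_s=x\in\R^d,\\
dY_t=-f(t,X_t,Y_t,Z_t,u_t)\,dt+Z_t\,dW_t,& Y_1=\Phi(X_1),
\end{cases}
\end{equation}
under the following assumption.
\begin{enumerate}
\item[(H)] $b,\sigma,f$ are continuous in $t$, and $b,\sigma,f,\Phi$ are Lipschitz in the other variables, uniformly in $t$.
\end{enumerate}
The cost is $J(s,x;u)=Y_s$ and the value function is $V(s,x)=\inf_uJ(s,x;u)$. The H-J-B equation is
\begin{equation}
v_t+\inf_{u\in U}H(t,x,v,Dv,D^2v,u)=0,\qquad v(1,\cdot)=\Phi,
\end{equation}
where $H(t,x,y,q,\Theta,u)=\frac12\operatorname{tr}(\sigma\sigma^*\Theta)+\langle q,b\rangle+f(t,x,y,q\sigma,u)$. We recall the statement whose hypotheses we examine. It is not used in our proofs.

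\begin{theorem}[{[17, Theorem 11]}]
Let $v$ be a viscosity solution of (1.2) such that
\begin{equation}
\begin{cases}
\text{\rm(i)}\ \ v(t+h,x)-v(t,x)\le C(1+|x|^m)h\quad\text{for }h>0,\\
\text{\rm(ii)}\ v(t,\cdot)\text{ is semiconcave, uniformly in }t.
\end{cases}
\end{equation}
Let $(\bar X,\bar u)$ be an admissible pair starting at time $s>0$. Suppose that $\varphi\in C^{1,2}$, $\varphi\ge v$, and that the processes $(p,q,\Theta)=(\varphi_t,D\varphi,D^2\varphi)(t,\bar X_t)$ are square integrable and satisfy
\begin{gather}
(p_t,q_t,\Theta_t)\in D^+_{t+,x}v(t,\bar X_t)\quad\text{for a.e. }t,\text{ a.s.},\\
\E\int_s^1\big[p_t+H(t,\bar X_t,\varphi(t,\bar X_t),q_t,\Theta_t,\bar u_t)\big]dt\le0.
\end{gather}
Then $\bar u$ is optimal.
\end{theorem}

Under (H), the value function is $1/2$-H\"older in time. If the data are bounded and also Lipschitz in time, it is locally Lipschitz on $[0,1)\times\R^d$, by results of Buckdahn, Cannarsa and Quincampoix [1] and Buckdahn, Huang and Li [2]. The familiar failures of Lipschitz continuity, such as [2, Example 2.1], are isolated square-root singularities, which are absolutely continuous. A Cantor function does occur in a linear-quadratic example of F.~Zhang, Yang and Meng [16, Section 6.2], where it is approached by controls of arbitrarily large size. We know of no earlier example with compact $U$ under (H).

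Our main result, Theorem 10, says that for $\gamma\in(1/2,1)$ every nondecreasing $\gamma$-H\"older function is $V(\cdot,0)$ for some problem satisfying (H), in a dimension depending on $\gamma$. The exponent $1/2$ is excluded by Lemma 4. Theorem 12 deduces that Theorem 1 is false without (1.3). It remains false if (1.3) is replaced by semiconcavity of order $1+\alpha$, for any $\alpha<1$. The example has $b=0$, $\sigma=\sigma(t,u)$ and $f=f(t,x)$, so it also concerns the classical problem of [18].

Section 2 contains preliminaries. The construction and the main theorem are in Section 3. Section 4 applies them to verification.

\section{Super-differentials and Preliminary Estimates}

\begin{definition}
A triple $(p,q,\Theta)$ belongs to $D^+_{t+,x}v(t,x)$ if, as $h\downarrow0$ and $y\to0$,
\[
v(t+h,x+y)\le v(t,x)+ph+\langle q,y\rangle+\tfrac12\langle\Theta y,y\rangle+o(h+|y|^2).
\]
\end{definition}

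The following facts are standard; see [12] and [2, Section 1].

\begin{lemma}
Under (H), $V$ satisfies the dynamic programming principle. It is Lipschitz in $x$, uniformly in $t$, and $|V(t,x)-V(t',x)|\le C(1+|x|)|t-t'|^{1/2}$. It is the unique viscosity solution of (1.2) with polynomial growth.
\end{lemma}

The next lemma is a routine use of the time change of [1, 2]. It serves only to show that our range of exponents cannot be enlarged.

\begin{lemma}
Under (H), $V(t+\epsilon,x)-V(t,x)=o(\sqrt\epsilon)$ as $\epsilon\downarrow0$, for all $t<1$ and all $x$.
\end{lemma}

\begin{proof}
Fix $(t,x)$ and let $0<\epsilon<\delta\le1-t$. On a subinterval of $[t,t+\delta]$, freezing $x$ in $\sigma$ and dropping $b$ changes the state by $O(\delta)$ in $L^2$. The BSDE on that interval with terminal value $V(t+\delta,X_{t+\delta})$ has $\E\int|Z|^2=O(\delta)$, so its generator also contributes $O(\delta)$. Dynamic programming gives, for $s\in\{t,t+\epsilon\}$,
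\[
V(s,x)=\inf_u\E\,V\Big(t+\delta,\ x+\int_s^{t+\delta}\sigma(r,x,u_r)\,dW_r\Big)+O(\delta).
\]
Let $\pi$ be the increasing affine map of $[t,t+\delta]$ onto $[t+\epsilon,t+\delta]$. Brownian scaling puts the two sets of controls in bijection. It turns the integral for $s=t+\epsilon$ into $\sqrt{1-\epsilon/\delta}\int_t^{t+\delta}\sigma(\pi(r),x,u_r)\,dW_r$. If $\omega$ is a modulus of continuity of $\sigma(\cdot,x,u)$, uniform in $u$, then
\[
|V(t+\epsilon,x)-V(t,x)|\le C\big(\epsilon/\sqrt\delta+\omega(\epsilon)\sqrt\delta+\delta\big).
\]
Take $\delta=R\epsilon$, divide by $\sqrt\epsilon$, and let $\epsilon\to0$ and then $R\to\infty$.
\end{proof}

Fix smooth functions $\chi:\R\to[0,1]$ and $G:\R\to[0,\infty)$ with the following properties. First, $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Second, $G=0$ on $(-\infty,1]$, $G''>0$ on $(1,5)$, and $G'=1$ on $[5,\infty)$. We write $\partial_v$ for the derivative along a vector $v$.

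\begin{lemma}
Let $F$ be a $C^2$ function on a Euclidean space, and let $R>0$. There is $K>0$, depending only on $R$ and a bound for $|F|+|DF|$ on $\{|x|\le2R\}$, such that
\[
\widetilde F(x)=\chi(|x|/R)F(x)+K\,G(2|x|/R)
\]
satisfies $\partial_v^2\widetilde F\ge\chi(|x|/R)\,\partial_v^2F$ for every $v$. Also, $\widetilde F=F$ for $|x|\le R/2$.
\end{lemma}

\begin{proof}
The terms containing derivatives of $\chi$ are supported in $R\le|x|\le2R$. The function $G(2|x|/R)$ is convex, and its Hessian is uniformly positive on that annulus.
\end{proof}

\section{Value Functions with a Prescribed Time Profile}

Fix exponents with
\begin{equation}
0<\alpha<1,\qquad 0<\beta<\tfrac12,\qquad (1+\alpha)(\tfrac12+\beta)<\gamma<1.
\end{equation}
Let $g:[0,1]\to\R$ be nondecreasing and $\gamma$-H\"older, and let $\K$ be the support of the measure $dg$. Multiplying the costs by a positive constant multiplies $V$ by it, so we may assume $|g(t)-g(s)|\le|t-s|^\gamma$.

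The idea is as follows. At each level $j$, time is cut into short windows, and each window offers diffusion in its own plane. By moving to a small circle in that plane, the controller acquires a \emph{stamp}. The controller is charged $dg$ at all times not covered by a stamp. A stamp of level $j$ covers just enough time to acquire one of level $j-1$. A controller starting at time $s$ can therefore avoid all further charges, by using infinitely many windows accumulating at $s$. Convex barriers prevent the forging of stamps. Fine stamps are paid off through the running cost before their coordinates are reused, and this keeps the dimension finite.

The motion with deterministic radius used below is familiar from control interpretations of curvature flow [8, 9] and from [4]. Bounding martingales by functions convex along selected directions is a standard device; see [7]. The use of extra dimensions to obtain a nonconstant function with vanishing derivatives is in the spirit of Whitney [14].

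\paragraph{Scales.}
Choose $\eta\in(0,1/11)$ with
\[
\frac{\gamma}{1+\eta}-11\eta-(1+\alpha)(\tfrac12+\beta)\ge\eta .
\]
Put $M=2/(1-\alpha)$. Choose integers $n$ and $L\ge3$ with $(n-1)\eta\ge2$ and $(1+\eta)^{L-1}\ge\max\{5/\eta,\,2M+4\}$. For a small $h>0$, set $h_0=1$ and, for $j\ge1$,
\begin{gather*}
h_j=h^{(1+\eta)^{j-1}},\qquad \theta_j=h_j^\eta,\qquad \varepsilon_j=\theta_j^3,\qquad \tau_j=h_j^M,\\
r_j=h_j^{1/2+\beta},\qquad \kappa_j=h_{j-1}^\gamma,\qquad \delta_j=\kappa_j\theta_j^{-11}r_j^{-1-\alpha}.
\end{gather*}
These choices give
\begin{equation}
\tau_j\le h_j^2,\quad h_j\le\min\{r_j,\theta_j^{11}\},\quad r_{j+L}\le h_j\tau_jr_j,\quad \delta_{j+L-1}\le h_j^5 .
\end{equation}
For the last inequality, note that $\delta_j\le h_j^\eta$ when $j\ge2$.

In the construction and in Lemmas 6--9, constants $C$ do not depend on $h$, $g$, $t$ or the indices. We take $h$ so small that the finitely many conditions of the form $Ch_j^a\le2^{-j}$, with fixed $a>0$, that occur below hold for all $j\ge1$. In particular $h_{j+1}\le h_j/5$, and a sum $\sum_{i\ge j}h_i^a$ is at most twice its first term.

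\paragraph{The system.}
Write $z=(z^0,\dots,z^{n+1})\in\C^{n+2}$. Define a complex bilinear form, and vectors indexed by $\zeta\in[0,1]^n$, by
\[
Q(z,y)=\tfrac12(z^0y^{n+1}+z^{n+1}y^0)-\sum_{i=1}^nz^iy^i,\qquad e_\zeta=(1,\zeta,|\zeta|^2).
\]
Then $Q(e_\zeta,e_{\zeta'})=|\zeta-\zeta'|^2/2$.

For $j\ge1$ and $0\le k\le1/h_j$, choose distinct points $\zeta_{j,k}$ in the grid $\{2^{-j}\}\times([0,1]\cap\theta_j\mathbf Z)^{n-1}$. The grid has at least $h_j^{-2}$ points. Since $\theta_j\le2^{-j-1}$,
\begin{equation}
|\zeta_{j,k}-\zeta_{i,l}|\ge\theta_j\qquad\text{whenever }(i,l)\ne(j,k).
\end{equation}
Write $e_{j,k}=e_{\zeta_{j,k}}$.

The state space is $(\C^{n+2})^L=\R^d$, with $d=2L(n+2)$. Its $L$ blocks are indexed modulo $L$. Thus $x_j$ denotes the block of $x$ used by level $j$, and $\iota_j$ is the embedding of that block. Let
\[
U=\big\{(\ell,\lambda):\ \ell\in\{0,2^{-1},2^{-2},\dots\},\ \lambda\in\C,\ |\lambda|\le1\big\}\subset\R^3 .
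\]
Let $W$ be one-dimensional and $b=0$. Set $\sigma(t,(0,\lambda))=0$, and for $t$ in the \emph{window} $[kh_j,(k+1)h_j]$ set
\begin{equation}
\sigma\big(t,(2^{-j},\lambda)\big)=\nu_j(t)\,\lambda\,\iota_je_{j,k},\qquad \nu_j(t)=2h_j^\beta\,|\sin(\pi t/h_j)| .
\end{equation}
At level $j$ this function is bounded by $Ch_j^\beta$ and has Lipschitz constant $Ch_j^{\beta-1}$ in $t$. Hence $\sigma$ is $\beta$-H\"older in $t$, uniformly in $u$. It is Lipschitz in $u$ because $h_j^\beta\le2^{-j}$. The system does not depend on $g$.

\paragraph{Stamps and barriers.}
Put
\begin{gather*}
\Delta_{j,k}(z)=\big(|z-z^0e_{j,k}|^2+(|z^0|^2-1)^2\big)^{1/2},\\
\psi_{j,k}(x)=\chi\Big(\frac{\Delta_{j,k}(x_j/r_j)}{\varepsilon_j}\Big),\qquad
\widehat\psi_{j,k}(x)=\chi\Big(\frac{\Delta_{j,k}(x_j/r_j)}{2\varepsilon_j}\Big).
\end{gather*}
Both functions are smooth, with $m$-th derivatives bounded by $C(\varepsilon_jr_j)^{-m}$ for $m\le2$. Both are supported in $E_{j,k}=\{x:\Delta_{j,k}(x_j/r_j)\le4\varepsilon_j\}$. Moreover $\widehat\psi_{j,k}=1$ on the support of $\psi_{j,k}$.

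Apply Lemma 5 to $F(z)=|Q(z,z)|^2$, with $R$ so large that $|ae_\zeta+y|<R/2$ whenever $|a|\le2$ and $|y|\le1$. Call the result $P$. It is smooth and nonnegative, with bounded first and second derivatives. Consequently $|DP|^2\le CP$.

\begin{lemma}
The sets $E_{j,k}$ belonging to one block are pairwise disjoint. Let $v=\lambda\iota_je_{j,k}$ with $|\lambda|=1$, and let $i\equiv j\pmod L$. Then $\partial_v^2[P(x_i/r_i)]\ge0$ everywhere, and
\[
\partial_v^2[P(x_i/r_i)]\ge\tfrac18\theta_i^4r_i^{-2}\qquad\text{on }E_{i,l},\text{ if }(i,l)\ne(j,k).
\]
\end{lemma}

\begin{proof}
On $E_{i,l}$, the point $z=x_i/r_i$ satisfies $1/2\le|z^0|\le2$ and $|z-z^0e_{i,l}|\le4\varepsilon_i$. Thus $r_i/2\le|x_i|\le Cr_i$, which separates different levels in one block. At the same level, disjointness follows from (3.3) and $8\varepsilon_i<\theta_i/2$.

Since $Q(e_{j,k},e_{j,k})=0$, the function $Q(z,z)$ is affine along $\lambda e_{j,k}$. The second derivative of $F$ in that direction is therefore $8|Q(z,e_{j,k})|^2\ge0$, and Lemma 5 gives the first inequality. On $E_{i,l}$ we have $P=F$ near $z$, and (3.3) gives $|Q(z,e_{j,k})|\ge\theta_i^2/4-C\varepsilon_i\ge\theta_i^2/8$.
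\end{proof}

\paragraph{The costs.}
The switch $\omega_{j,k}(t)=1-\chi(t/h_j-k)$ is $0$ up to time $(k+1)h_j$ and is $1$ from time $(k+2)h_j$ on. Choose smooth $\mu_j:[0,1]\to[0,1]$ with $\mu_j=1$ on $\K$, $\mu_j=0$ where $\dist(t,\K)\ge h_j$, and $|\mu_j'|\le C/h_j$. Define
\begin{align*}
B_j(t,x)&=\kappa_j\theta_j^{-11}\tau_j\,G\Big(\tau_j^{-1}P(x_j/r_j)+5\sum_k\omega_{j,k}(t)\widehat\psi_{j,k}(x)\Big),\\
S_j(t,x)&=\sum_k\omega_{j,k+1}(t)\,\psi_{j,k}(x),\\
I_j(t,x)&=\sum_k\mathbf 1_{[(k+2)h_j,\ (k+2)h_j+4h_{j-1})}(t)\,\psi_{j,k}(x).
\end{align*}
Here $B_j$ is the barrier, $S_j$ detects a completed stamp, and $I_j$ says that a stamp covers the time $t$. Both $S_j$ and $I_j$ take values in $[0,1]$. With empty products equal to $1$, let
\[
\Lambda_j=\prod_{l\le j-L+1}\mu_l\,(1-S_l),\qquad a_j=I_j\prod_{l<j}(1-I_l),\qquad A_j(t,x)=\int_0^ta_j(r,x)\,dg(r).
\]
The factor $\Lambda_j$ removes level $j$ when a much coarser stamp is present, or when $t$ is far from $\K$. Finally, put
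\begin{align*}
w_N&=g+\sum_{j\le N}\Lambda_j(B_j-A_j),\\
f_N&=-\sum_{j\le N}\big[(\partial_t\Lambda_j)(B_j-A_j)+\Lambda_j\,\partial_tB_j\big],\\
\rho_N&=1-\sum_{j\le N}\Lambda_ja_j .
\end{align*}
Since $\sum_{j\le N}a_j=1-\prod_{j\le N}(1-I_j)\le1$, we have $\rho_N\ge0$. For fixed $x$,
\begin{equation}
d_tw_N=-f_N\,dt+\rho_N\,dg(t).
\end{equation}
Let $\|\cdot\|$ be the supremum over $t$ of the $C^{1,\alpha}$ norm on $\{|x|\le3\}$.

\begin{lemma}
We have $\|B_j\|+\|\partial_tB_j\|+\|A_j\|\le C\delta_j$. The sequences $w_N$ and $f_N$ converge in $\|\cdot\|$ to continuous functions $w_\infty$ and $f_\infty$.
\end{lemma}

\begin{proof}
We use the following interpolation bound: if $|D^mF|\le K\varrho^{-m}$ for $m=0,1,2$, with $\varrho\le1$, then $\|F\|\le CK\varrho^{-1-\alpha}$.

Let $\Gamma$ be the argument of $G$ in $B_j$, as a function of $z=x_j/r_j$. Since $\tau_j\le\varepsilon_j^2$, we have $|D_z\Gamma|+|D_z^2\Gamma|\le C/\tau_j$. On the support of $G''(\Gamma)$ we have $P\le5\tau_j$, so $|D_z\Gamma|\le C\tau_j^{-1/2}$ there. It follows that
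\begin{align*}
|D^mB_j|&\le C\kappa_j\theta_j^{-11}r_j^{-m}&&(m=1,2),\\
|D^m\partial_tB_j|&\le C\kappa_j\theta_j^{-11}\tau_jh_j^{-1}(r_j\sqrt{\tau_j})^{-m}&&(m=0,1,2).
\end{align*}
Together with $B_j(t,0)=0$, the first line gives $\|B_j\|\le C\delta_j$. The second gives $\|\partial_tB_j\|\le C\delta_jh_j^{-1}\tau_j^{(1-\alpha)/2}=C\delta_j$.

A point $x$ lies in at most $L$ of the sets $E_{l,k}$, one for each block. So at most $L$ factors of $a_j$ or $\Lambda_j$ are nonconstant in space near $x$. Near $x$, the function $I_j$ is supported in one time interval of length $4h_{j-1}$, whose $dg$-measure is at most $4\kappa_j$. Hence $|D^mA_j|\le C\kappa_j(\varepsilon_jr_j)^{-m}$ for $m\le2$, and $\|A_j\|\le C\delta_j$.

In the same way, for $j\ge L$ and $i=j-L+1$,
\[
\|\Lambda_j\|+\|\partial_t\Lambda_j\|\le Ch_i^{-1}(\varepsilon_ir_i)^{-2}\le Ch_i^{-4}.
\]
By (3.2), the $j$-th terms of both series have norm at most $Ch_i$, which is summable.
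\end{proof}

By Lemma 7, one constant $K$ works in Lemma 5, with $R=1$, for all the functions $w_N(t,\cdot)$. Define
\begin{equation}
w=\chi(|x|)\,w_\infty+K\,G(2|x|),\qquad f=\chi(|x|)\,f_\infty,\qquad \Phi=w(1,\cdot).
\end{equation}
Then (H) holds, and
\[
J(s,x;u)=\E\Big[\Phi(X_1)+\int_s^1f(t,X_t)\,dt\Big].
\]

\begin{lemma}
For every initial point $(s,x)$ and every admissible $u$, we have $J(s,x;u)\ge w(s,x)$.
\end{lemma}

\begin{proof}
We first prove that
\begin{equation}
\partial^2_{\sigma(t,u)}w_N(t,x)\ge0\qquad\text{for all }t,\ u,\ N\text{ and }|x|\le2 .
\end{equation}
It suffices to consider $v=\lambda\iota_je_{j,k}$ with $|\lambda|=1$ and $t\in[kh_j,(k+1)h_j]$. Note that $\omega_{j,k}(t)=0$.

\emph{Step 1: every $B_i(t,\cdot)$ is convex along $v$.} This is clear if $i\not\equiv j$. Let $i\equiv j$, and let $\Gamma$ be the argument of $G$ in $B_i$. If $x\in E_{i,l}$ with $\omega_{i,l}(t)>0$, then $(i,l)\ne(j,k)$, and Lemma 6 gives
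\[
\tau_i\,\partial_v^2\Gamma\ge r_i^{-2}\big(\theta_i^4/8-C\tau_i\theta_i^{-6}\big)\ge0 .
\]
At all other points $\tau_i\partial_v^2\Gamma=\partial_v^2[P(x_i/r_i)]\ge0$. As $G$ is convex and nondecreasing, the claim follows.

\emph{Step 2: the barriers dominate the other terms.} Call $\psi_{i,l}$ \emph{ripe} if $t\ge(l+2)h_i$. Only ripe functions occur in $\Lambda_m(t,\cdot)$ and $A_m(t,\cdot)$. Suppose $x$ lies in the support of no ripe $\psi_{i,l}$ with $i\equiv j$ and $i\le N$. Then $\Lambda_m$ and $A_m$, for $m\le N$, do not depend on block $j$ near $x$, and Step 1 gives (3.7).

Otherwise $x$ lies in exactly one such support, that of $\psi_{i,l}$. Near $x$, the functions $\Lambda_m$ and $A_m$ depend on block $j$ only through $\psi_{i,l}$. At $x$ we have $\omega_{i,l}\widehat\psi_{i,l}=1$, so $\Gamma\ge5$. Also $(i,l)\ne(j,k)$. Lemma 6 yields
\[
\partial_v^2B_i\ge\tfrac18\kappa_i\theta_i^{-7}r_i^{-2}.
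\]

The terms of $w_N$ with $m<i$ are convex along $v$ near $x$, by Step 1. For $m\ge i$, write $\Lambda_m=\Lambda_i\Lambda_m'$, where $\Lambda_m'\in[0,1]$ is the product of the remaining factors. Near $x$, the function $\Lambda_i$ is independent of block $j$, and so is $\Lambda_m'$ when $m<i+L-1$. For $e=0,1,2$,
\[
|\partial_v^e\Lambda_m'|\le C(\varepsilon_ir_i)^{-e},\qquad |\partial_v^eA_m|\le C\kappa_m(\varepsilon_ir_i)^{-e}.
\]
We now use Step 1, the bound $|B_m|+|DB_m|\le C\delta_m$, and (3.2):
\begin{align*}
\sum_{m=i}^N\partial_v^2\big[\Lambda_m'(B_m-A_m)\big]
&\ge\frac{\kappa_i}{8\theta_i^{7}r_i^{2}}-\frac{C}{\varepsilon_i^2r_i^2}\Big(\sum_{m\ge i}\kappa_m+\sum_{m\ge i+L-1}\delta_m\Big)\\
&\ge\frac{\kappa_i}{r_i^2}\Big(\frac{\theta_i^{-7}}8-C\theta_i^{-6}\Big)\ge0 .
\end{align*}
Multiplying by $\Lambda_i\ge0$ proves (3.7).

\emph{Step 3.} By Lemma 5, $\widetilde w_N=\chi(|x|)w_N+KG(2|x|)$ is convex along $\sigma(t,u)$ on all of $\R^d$. It is a finite sum of smooth functions of $(t,x)$ multiplied by continuous functions of $t$ of bounded variation. Its spatial gradient is bounded. It\^o's formula, (3.5) and $\rho_N\ge0$ give
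\[
\E\Big[\widetilde w_N(1,X_1)+\int_s^1\chi(|X_t|)f_N(t,X_t)\,dt\Big]\ge\widetilde w_N(s,x).
\]
Let $N\to\infty$ and use Lemma 7.
\end{proof}

\begin{lemma}
Let $s<1$. There is an admissible control with $J(s,x;u)=w(s,x)$ in each of the following cases:
\begin{enumerate}
\item[(A)] $x=0$;
\item[(B)] $\dist(s,\K)\ge5h_{j_*}$ and $|x|\le r_{j_*+L}$, for some $j_*\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use all levels $j\ge1$ in case (A), and the levels $j\le j_*$ in case (B). Put
\[
k_j=\lceil s/h_j\rceil+1,\qquad \mathcal W_j=[k_jh_j,(k_j+1)h_j],\qquad c_j=(k_j+2)h_j,\qquad c_0=\infty .
\]
Then
\begin{equation}
c_j<s+4h_j,\qquad (k_{j+1}+3)h_{j+1}<s+h_j\le k_jh_j .
\end{equation}
So the windows are disjoint, and finer levels come first. Everything below is restricted to times $t\le1$.

\emph{Step 1: the control.} Take $u=0$ outside the windows in use. In $\mathcal W_j$, take $u_t=(2^{-j},\lambda_t)$. Let $\xi_j$ start at $0$, solve $d\xi_j=\nu_j\lambda\,dW$ in $\mathcal W_j$, and be constant outside $\mathcal W_j$. As soon as $|\xi_j|=r_j$, set $\lambda=0$. Until then, take $\lambda=1$ in the first half of $\mathcal W_j$ and $\lambda=\sqrt{-1}\,\xi_j/|\xi_j|$ in the second half.

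Almost surely $\xi_j\ne0$ at the midpoint. In the second half, $d|\xi_j|^2=\nu_j^2\,dt$ until stopping. The equation is locally Lipschitz away from $0$, so it has a strong solution. The integral of $\nu_j^2$ over half a window is $r_j^2$. Thus $|\xi_j|\le r_j$ always, with equality from the end of $\mathcal W_j$ on.

In each window the control depends only on the Brownian increments in that window, so it is admissible. The state is $X_t=x+\sum_j\xi_j(t)\iota_je_{j,k_j}$. It satisfies $|X_t|\le1/2$, so $w=w_\infty$ and $f=f_\infty$ along it.

\emph{Step 2: the position of each block.} Let $j$ be a level in use. Until $\mathcal W_{j-L}$ begins, or at all times if $j\le L$, we have by (3.2)
\[
\frac{(X_t)_j}{r_j}=\frac{\xi_j(t)}{r_j}\,e_{j,k_j}+y,\qquad |y|\le\frac{Cr_{j+L}}{r_j}\le\tau_j .
\]
During this period $P((X_t)_j/r_j)\le C\tau_j^2<\tau_j$, and (3.3) shows that $X_t\notin E_{j,k}$ for $k\ne k_j$. This has three consequences.
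\begin{enumerate}
\item[(a)] Up to the end of $\mathcal W_j$, the functions $B_j(t,\cdot)$, $S_j(t,\cdot)$ and $I_j(r,\cdot)$, $r\le t$, vanish near $X_t$.
\item[(b)] For $t<c_j$, we have $S_j(t,X_t)=I_j(t,X_t)=0$.
\item[(c)] From the end of $\mathcal W_j$ until $\mathcal W_{j-L}$ begins, $\psi_{j,k_j}(X_t)=1$.
\end{enumerate}

\emph{Step 3: the motion does not change $w_N$.} Let $t\in\mathcal W_j$. If level $j+1$ is in use, then $S_{j+1}(t,X_t)=1$ by (c) and (3.8). Otherwise we are in case (B) with $j=j_*$, and $\mu_{j+1}(t)=0$. In both cases $\mu_{j+1}(1-S_{j+1})$ vanishes at $(t,X_t)$. This function does not depend on block $j$, and it is a factor of every $\Lambda_m$ with $m\ge j+L$.

The terms of $w_N$ with $m<j+L$ depend on block $j$ only through the levels $l\le j$ with $l\equiv j$. By (a), the functions of those levels vanish near $X_t$. Thus $w_N(t,\cdot)$ is locally constant at $X_t$ in the directions of block $j$. Both the stochastic integral and the second order term in It\^o's formula vanish.

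\emph{Step 4: no charge $dg$ is paid.} Let $j$ be in use and let $t\in[c_j,c_{j-1})\cap\K$. By (c) and (3.8), $I_j(t,X_t)=1$. By (b), $S_l=I_l=0$ at $(t,X_t)$ for all $l<j$. Moreover $\mu_l(t)=1$ for all $l$. Hence $\Lambda_j=a_j=1$, all other $a_m$ vanish, and $\rho_N(t,X_t)=0$ for $N\ge j$.

Steps 3 and 4 and (3.5) show that, if $c_j<1$ and $N\ge j$, then almost surely
\[
w_N(1,X_1)+\int_{c_j}^1f_N(t,X_t)\,dt=w_N(c_j,X_{c_j}).
\]
In case (A), let $N\to\infty$ and then $j\to\infty$, so that $c_j\downarrow s$. In case (B), $dg$ vanishes on $[s,c_{j_*}]$, so the same identity holds with $s$ in place of $c_j$ for $N\ge j_*$. Let $N\to\infty$. In both cases $\Phi(X_1)+\int_s^1f(t,X_t)\,dt=w(s,x)$ almost surely.
\end{proof}

We can now state the main result.

\begin{theorem}
Let $\alpha,\beta,\gamma$ satisfy (3.1). There are a dimension $d$, a compact set $U\subset\R^3$ containing $0$, and a map $\sigma:[0,1]\times U\to\R^d$ with the following properties. The map $\sigma$ is $\beta$-H\"older in $t$ and Lipschitz in $u$, and $\sigma(t,0)=0$.

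For every nondecreasing $\gamma$-H\"older $g:[0,1]\to\R$ there are continuous costs $f(t,x)$ and $\Phi(x)$, whose spatial gradients are bounded and $\alpha$-H\"older uniformly in $t$, such that $f(t,0)=0$ and the value function of the system $dX_t=\sigma(t,u_t)\,dW_t$ satisfies:
\begin{enumerate}
\item[(a)] $V(t,0)=g(t)$ for all $t\in[0,1]$, and the infimum is attained;
\item[(b)] if $g$ is constant near $t_0$, then $V$ is constant and $f=0$ near $(t_0,0)$;
\item[(c)] $V(t,x+y)+V(t,x-y)-2V(t,x)\le C|y|^{1+\alpha}$ for all $t,x,y$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take (3.4) and (3.6). The regularity of the costs follows from Lemma 7. At $x=0$ all the functions $B_j$, $\partial_tB_j$ and $A_j$ vanish. So $f(t,0)=0$ and $w(t,0)=g(t)$. Lemmas 8 and 9(A) give (a).

For (b), choose $j_*$ with $\dist(t_0,\K)\ge6h_{j_*}$. Let $|t-t_0|<h_{j_*}$ and $|x|\le r_{j_*+2L}$. Lemmas 8 and 9(B) give $V(t,x)=w(t,x)$. For $m\ge j_*+L$ we have $\Lambda_m=0$ throughout this region, because $\mu_{j_*+1}=0$ there. For $m<j_*+L$ we have $|x|/r_m\le\tau_m$, so $B_m=A_m=0$ throughout the region. Hence $w(t,x)=g(t_0)$ and $f(t,x)=0$.

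For (c), note that $X_r-x$ does not depend on $x$ once the control is fixed. So the functions $J(t,\cdot\,;u)$ have uniformly $\alpha$-H\"older gradients and satisfy the stated inequality. The inequality passes to their infimum.
\end{proof}

\begin{remark}\rm
Every $\gamma\in(1/2,1)$ satisfies (3.1) for small $\alpha$ and $\beta$. The theorem cannot hold for $\gamma=1/2$, since Lemma 4 shows that $\sqrt t$ is never $V(\cdot,x)$ under (H). Monotonicity is necessary in any problem where the state can rest at $0$ at no cost, since waiting gives $V(s,0)\le V(t,0)$ for $s\le t$. For such problems, the possible profiles $V(\cdot,0)$ are therefore determined up to the endpoint of the H\"older scale.
\end{remark}

\section{Failure of the Verification Theorem}

\begin{theorem}
Let $\alpha,\beta,\gamma$ satisfy (3.1). There are a problem with all the properties in Theorem 10 and a closed Lebesgue-null set $\K\subset[0,1]$ of Hausdorff dimension $\gamma$ such that, for every $s\in(0,1)$, the pair $(\bar X,\bar u)\equiv(0,0)$ starting at time $s$ satisfies:
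\begin{enumerate}
\item[(a)] $V$ is constant near $(t,\bar X_t)$ for every $t\notin\K$;
\item[(b)] all hypotheses of Theorem 1 other than (1.3) hold, with $v=V$ and $(p,q,\Theta)\equiv(0,0,0)$;
\item[(c)] $\bar u$ is not optimal.
\end{enumerate}
In particular, for no $\alpha<1$ can (1.3) be replaced by semiconcavity of order $1+\alpha$. Also, for no $\beta<1/2$ can (1.3) be dropped by assuming that $b$ and $\sigma$ are $\beta$-H\"older in time.
\end{theorem}

\begin{proof}
Let $\K$ be the symmetric Cantor set in $[0,1]$ with ratio $2^{-1/\gamma}<1/2$, and let $g$ be its Cantor function. Then $\K$ is null and has dimension $\gamma$. The function $g$ is $\gamma$-H\"older and locally constant off $\K$, and $g(s)<g(1)=1$ for $s<1$. Apply Theorem 10 to $g$. Part (b) of that theorem gives (a).

By Lemma 3, $V$ is a viscosity solution of (1.2) with at most linear growth. So $\varphi(t,x)=C(1+|x|^4)$ lies strictly above $V$ when $C$ is large. At $x=0$ we have $(\varphi_t,D\varphi,D^2\varphi)=(0,0,0)$, and (a) gives (1.4). The integrand in (1.5) is $f(t,0)=0$. This proves (b). On the other hand,
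\[
J(s,0;\bar u)=\Phi(0)=g(1)>g(s)=V(s,0),
\]
which is (c).

Given $\alpha<1$, condition (3.1) holds for small $\beta$ and $\gamma$ near $1$. Given $\beta<1/2$, it holds for small $\alpha$ and $\gamma$ near $1$. This proves the last two assertions.
\end{proof}

\begin{remark}\rm
Near $(t,\bar X_t)$, for $t\notin\K$, the value function is a classical solution of (1.2), and $\bar u$ minimizes the Hamiltonian. So the classical verification condition also holds at almost every time. The dimension of $\K$ can be any number in $(1/2,1)$. It cannot be below $1/2$ for a resting trajectory, because a $1/2$-H\"older function that is locally constant off a closed set of smaller dimension is constant.

Our generator does not depend on $(y,z)$, so it is immaterial whether $H$ in (1.5) is evaluated at $\varphi$ or at $v$. As in [17], $\varphi$ is not required to equal $v$ along the trajectory. With that additional requirement one could apply It\^o's formula to $\varphi$ directly, and (1.3) would not be needed.
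\end{remark}

\begin{remark}\rm
The dimension $d$ is large and depends on the exponents. We do not know whether the phenomenon occurs when $\sigma$ is H\"older in time with an exponent in $[1/2,1)$. Theorem 10(c) also stops short of $\alpha=1$, so we do not decide whether (1.3)(i) can be dropped when (1.3)(ii) holds exactly.
\end{remark}

\end{document}
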